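# List-Decodable Subspace Recovery: A List-Size Threshold under Bounded Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

In list-decodable subspace recovery, an $\alpha$ fraction of a sample in $\mathbb R^d$ comes from a mean-zero distribution whose covariance is an unknown projector $\Pi_*$, and the other points are arbitrary. Bakshi and Kothari showed how to find $O(1/\alpha)$ candidates, one of which approximates $\Pi_*$ with dimension-independent Frobenius error. Their analysis rests on *bounded variance* of quadratic forms: $\operatorname{Var}(x^\top Qx)\le C\|Q\|_F^2$.

We determine how far this guarantee can be improved under that assumption. Known algorithms achieve error $O(\sqrt{C/\alpha})$ with $O(1/\alpha)$ candidates. We prove that for $C\ge24$, $\alpha\le1/6$ and $d\ge(C/\alpha)^5$, error $\frac1{32}\sqrt{C/\alpha}$ requires $d^{\Omega(\log d/\log(C/\alpha))}$ candidates, with any number of samples. So for fixed $C$ and $\alpha$, a constant-factor improvement in error takes the list size from constant to superpolynomial. In particular, the optimal error of polynomial-time algorithms is $\Theta(\sqrt{C/\alpha})$, with no complexity assumption. The hard instances are built from quadratic Gauss sums that cancel simultaneously.

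We also give bounds for inliers whose quadratic forms are certifiably hypercontractive. With bounded variance and hypercontractivity up to order $2h$, lists of size $o(d^s)$ must incur error $\Omega(h\alpha^{-1/(2sh)})$ for fixed $\alpha\le e^{-2sh}$. With hypercontractivity alone, lists of dimension-independent size must incur error of order $\sqrt d$.

## 1 Introduction

Suppose that a small fraction $\alpha$ of a dataset is spread isotropically over an unknown subspace of $\mathbb R^d$, and that an adversary supplies the rest. The adversary can plant other subspaces, so the most we can ask for is a list of candidates. How accurate can the best candidate be, and how much does a longer list help?

Bakshi and Kothari [BK21] discovered that a list of size $O(1/\alpha)$ already gives Frobenius error independent of $d$. Their algorithm needs only moment bounds on quadratic forms of the inliers. In particular, it does not need anti-concentration, on which the earlier algorithms relied. The price is an error that grows polynomially in $1/\alpha$.

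One might hope to remove this error by returning more candidates. The standard obstruction to accurate recovery without anti-concentration, due to Karmalkar, Klivans and Kothari [KKK19], has only $d$ candidates, at constant distance from one another. An efficient algorithm can output all of them. That example leaves open whether $\operatorname{poly}(d)$ candidates always suffice, even for exact recovery.

We show that under bounded variance they do not. Lists of polynomial size are no more accurate than lists of size $O(1/\alpha)$, up to an absolute constant factor.

**Why bound the list size?** An algorithm must write down its list, so a superpolynomial list-size bound rules out polynomial time in every model of computation. This matters for subspace problems, where exact linear dependencies can help an algorithm. Jia and Vijayaraghavan [JV26] recently gave a robust subspace recovery problem that the low-degree method predicts to be hard but that is solvable in polynomial time.

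### 1.1 Our Results

We use the mean-zero model of [BK21].

**Model 1.1 (Subspace recovery with a majority of outliers).** Let $\mathcal D$ be a mean-zero distribution on $\mathbb R^d$ whose covariance is an orthogonal projector $\Pi_*$. The input is a multiset of $n$ points, where $\alpha n$ is an integer. Of these, $\alpha n$ are i.i.d. from $\mathcal D$ and the rest are arbitrary.

An algorithm *achieves error $\varepsilon$ with list size $L$* on a class of distributions if it outputs at most $L$ matrices and, for every $\mathcal D$ in the class and every choice of outliers, one of them is within Frobenius distance $\varepsilon$ of $\Pi_*$ with probability at least $1/2$.

Our lower bounds hold for every $n$ and every running time. The algorithm may know the rank of $\Pi_*$, and its candidates need not be projectors.

**Definition 1.2 (Bounded variance).** $\mathcal D$ has *$C$-bounded variance* if $\operatorname{Var}_{x\sim\mathcal D}(x^\top Qx)\le C\|Q\|_F^2$ for every matrix $Q$.

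Since $x=\Pi_*x$ almost surely, this is equivalent to the condition with $\|\Pi_*Q\Pi_*\|_F^2$ used in [BK21]. Their main theorem gives error $O(1/\alpha)$ for constant $C$. Later work on mean estimation gives the following bound, which we do not claim as new.

**Fact 1.3 (Consequence of [DKKLT21]; see Section 3).** For $\alpha<1/2$ and $n=\Omega(d^2/\alpha)$, a polynomial-time algorithm achieves error $O(\sqrt{C/\alpha})$ with list size $O(1/\alpha)$ on distributions with $C$-bounded variance.

Our main result is that the list size becomes superpolynomial a constant factor below this error.

**Theorem 1.4 (List-size threshold).** Let $C\ge24$, $0<\alpha\le1/6$ and $d\ge(C/\alpha)^5$. Any algorithm that achieves error $\frac1{32}\sqrt{C/\alpha}$ on distributions with $C$-bounded variance has list size
$$L\ \ge\ \frac14\, d^{\frac{\log d}{21\log(C/\alpha)}} .$$

**Corollary 1.5.** Fix $C\ge24$ and $\alpha\le1/6$, and let $d\to\infty$. On distributions with $C$-bounded variance, the best error achievable in time polynomial in $d$ is $\Theta(\sqrt{C/\alpha})$. The implied constants are absolute, and the exponent of the polynomial may depend arbitrarily on $C$ and $\alpha$.

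**Discussion and comparison with prior works.** The closest lower bound is that of [KKK19], quoted as Fact 1.5 in [BK21]. It forces $d$ candidates at constant error. Theorem 1.4 forces superpolynomially many, at the largest possible order of error.

Raghavendra and Yau [RY20, Section 4] describe an example with exponentially many rank-$r$ candidates at distance of order $\sqrt r$. By Fact 1.3, no such example exists in Model 1.1 under bounded variance once $r\gg C/\alpha$.

For list-decodable *mean* estimation with bounded covariance, the rate $\alpha^{-1/2}$ is known to be optimal [DKS18]. That lower bound does not transfer to our problem. The reduction behind Fact 1.3 produces only instances whose points are rank-one matrices and whose mean is a projector.

**The role of hypercontractivity.** Bakshi and Kothari also assume the following property.

**Definition 1.6 (Certifiable hypercontractivity).** $\mathcal D$ is *certifiably $(C_0,2t)$-hypercontractive* if
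$$(C_0t)^{2t}\operatorname{Var}(x^\top Qx)^t-\mathbb E\big(x^\top Qx-\mathbb E\,x^\top Qx\big)^{2t}$$
is a sum of squares of polynomials in the entries of $Q$.

The proof of their main theorem invokes their key inequality [BK21, Lemma 4.3] only at $t=1$, where the moment being bounded is the variance. Theorem 1.4 concerns that setting and makes no hypercontractivity claim. Our second result bounds what higher moments can add.

**Theorem 1.7 (Hypercontractive inliers).** There is an absolute constant $C_0$ for which the following hold.

1. Let $s,h\ge1$ be integers with $h\le\frac{\ln(1/\alpha)}{2s}$. Put $k=\lfloor h^2\alpha^{-1/(sh)}\rfloor$ and let $d\ge(s+1)k$. Consider distributions that have $6$-bounded variance and are certifiably $(C_0,2t)$-hypercontractive for all $t\le h$. On this class, error $\frac h2\alpha^{-1/(2sh)}$ requires list size at least $\frac14\binom{\lfloor d/k\rfloor}{s}$. If $h=\lfloor\frac{\ln(1/\alpha)}{2s}\rfloor$, the bound holds even when hypercontractivity is assumed for all $t$.
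2. Let $\alpha\le1/2$ and let $2\le M\le d$ be an integer. Consider distributions that are certifiably $(C_0,2t)$-hypercontractive for all $t$, with no variance bound. On this class, error $\frac12\sqrt{d/M}$ requires list size at least $M/4$.

For $s=1$, the rate $h\alpha^{-1/(2h)}$ in part 1 is the one that appears in [BK21, Lemma 4.3] at $t=h$ and overlap $\alpha$. Taking $h=4$ covers all the hypotheses of their main theorem. Under those hypotheses, every algorithm running in time $f(\alpha)d^{O(1)}$ has error $\alpha^{-\Omega(1)}$ as $\alpha\to0$.

Bounded variance appears in the abstract and the constraint system of [BK21], but not in the statement of their Theorem 1.4. Part 2 shows that it cannot be omitted there.

Two questions remain open. We do not know whether a superpolynomial bound like Theorem 1.4, at error $\alpha^{-\Omega(1)}$, holds for hypercontractive inliers of bounded variance. We also do not know whether quasi-polynomial lists suffice below the threshold.

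### 1.2 Related Work

List-decodable learning originates in [BBV08, CSV17]. The first algorithms for the subspace problem are in [RY20, BK21]. With certifiable anti-concentration as well as hypercontractivity, Ivkov and Kothari [IK22] obtain exponentially small error with lists of dimension-independent size. A spectral algorithm for covariance estimation in relative Frobenius norm, also based on the points $xx^\top$, appears in [DKLPP23].

**Computational lower bounds.** Hardt and Moitra [HM13] prove hardness of worst-case robust subspace recovery under the Small-Set Expansion hypothesis. Statistical query lower bounds are known for list-decodable regression [DKPPS21] and for detecting a hyperplane of mass $\alpha$ [DKRS23]. These results are conditional or apply to a restricted model.

**Quadratic phase vectors.** Our building blocks are known in quantum information as stabilizer states. There are $d^{\Theta(\log d)}$ of them, they form 2-designs, and their inner products take few values (see [KR05, KG15]). Gross, Krahmer and Kueng [GKK15] used a 2-design to prove a lower bound for phase retrieval. We borrow these features of stabilizer states. The new part is a coupling that makes many inner products vanish together while the conditional distribution keeps bounded variance.

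## 2 Technical Overview

As in earlier list-size lower bounds [DKS18, KKK19], we build one distribution $\mu$ that contains many legitimate inlier distributions, each with weight $\alpha$.

### 2.1 Superpolynomially Many Subspaces via Gauss Sums

**One direction.** Index coordinates by a vector space $X$ over a finite field with additive character $\psi$. The vector $z\mapsto\psi(B[z]+\langle u,z\rangle)$, for a random quadratic form $B$ and a random $u$, has bounded variance. Its sum over a subspace $A\subset X$ is a Gauss sum, which typically takes one of a few values.

The difference of two such vectors is therefore *exactly* orthogonal to $\mathbf 1_A$ with constant probability. There are $|X|^{\Omega(\log|X|)}$ choices of $A$ over a fixed field. This gives many hyperplanes, but hyperplanes are at most a constant Frobenius distance apart.

**Many directions at once.** To reach distance $\sqrt k$, we concatenate $k$ differences and ask that all of them be orthogonal to $\mathbf 1_A$. For independent blocks this has probability exponentially small in $k$, whereas we need probability about $1/k$. So the blocks must be strongly dependent. At the same time their quadratic forms must be almost uncorrelated, even after we condition on the cancellation.

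We use one form $B$ throughout, with opposite signs in the two halves of each difference. Block $j$ then cancels when a phase involving $B[p_j]+B[p_j']$ vanishes, where $p_j,p_j'$ are the critical points on $A$ of its two polynomials. We obtain $(p_j,p_j')$ from a single pair $(P_1,P_2)$ by a scaled rotation, so that
$$B[p_j]+B[p_j']=t_j\,\big(B[P_1]+B[P_2]\big)$$
for a fixed scalar $t_j$. One field element now controls all $k$ cancellations, while the $2k$ critical points stay pairwise independent.

**Bounding the variance.** Pairwise independence handles every term except the one that pairs the two halves of a block. For that term we choose a field in which $-1$ is not a square. Over such a field, two scaled rotations with different $t_j$ have an invertible difference, and this removes the interaction between their blocks.

### 2.2 Hypercontractive Inliers via Erased Blocks

Theorem 1.7 uses a simpler example. We split a Gaussian vector into blocks of size $k$ and erase each block independently with probability $p$. Conditioning on $s$ particular erasures gives an inlier distribution of weight $p^s$. The moment assumptions then determine how large $k$ can be.

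## 3 Preliminaries

We write $\|\cdot\|_F$ for the Frobenius norm and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$ for a scalar random variable $Y$.

### 3.1 Hard Families

**Definition 3.1.** Mean-zero distributions $\mathcal D_1,\dots,\mathcal D_M$ form an *$(\alpha,\varepsilon)$-hard family* if:

- their covariances are projectors of the same rank, at pairwise Frobenius distance greater than $2\varepsilon$;
- some probability measure $\mu$ satisfies $\mu\ge\alpha\mathcal D_i$ for every $i$.

**Lemma 3.2.** Achieving error $\varepsilon$ on an $(\alpha,\varepsilon)$-hard family of size $M$ requires list size $L\ge M/4$.

*Proof.* Write $\mu=\alpha\mathcal D_i+(1-\alpha)\nu_i$. Draw $n$ points from this mixture, and condition on at least $\alpha n$ of them coming from the first component. A binomial variable with integer mean has that mean as a median [JS68], so this event has probability at least $1/2$.

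The first $\alpha n$ points from the first component are i.i.d. from $\mathcal D_i$. We therefore have a valid input for $\mathcal D_i$, and its law is at most $2\mu^{\otimes n}$.

A list of $L$ matrices approximates at most $L$ of the covariances within $\varepsilon$. Hence the $M$ success probabilities sum to at most $2L$. Each is at least $1/2$. ∎

### 3.2 The Upper Bound

**Fact 3.3 ([DKKLT21, Theorems 1 and 4]).** Let $\alpha<1/2$. Suppose that an $\alpha$ fraction of $n=\Omega(D/\alpha)$ points in $\mathbb R^D$ are i.i.d. with covariance at most $\sigma^2I$. A polynomial-time algorithm outputs $O(1/\alpha)$ vectors, one of which is within $O(\sigma/\sqrt\alpha)$ of the mean with high probability.

To deduce Fact 1.3, apply this to the points $xx^\top\in\mathbb R^{d^2}$. For inliers these have mean $\Pi_*$ and covariance at most $CI$. Replacing each output by a nearest projector at most doubles the error.

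### 3.3 Quadratic Forms over Finite Fields

Let $K=\mathbb F_q$, where $q$ is an odd power of $3$. Then $-1$ is not a square in $K$, so the form $y_1^2+y_2^2$ on $K^2$ is *anisotropic*: it vanishes only at $0$. Let $\psi(y)=\exp(2\pi\mathrm i\operatorname{Tr}(y)/3)$, where $\operatorname{Tr}$ is the trace to $\mathbb F_3$.

For a symmetric matrix $B$ over $K$, write $B[z]=z^\top Bz$. Because the characteristic is odd, distinct symmetric matrices $T$ give distinct characters $B\mapsto\psi(\operatorname{tr}BT)$.

**Fact 3.4.** Let $A$ be a subspace of positive even dimension $a$. A uniformly random symmetric $B$ is nondegenerate on $A$ with probability at least $1/2$. Whenever it is,
$$\mathbb E_{z\in A}\,\psi(B[z])=\pm|A|^{-1/2}.$$

*Proof.* The restriction of $B$ to $A$ is uniform. Each of the $(q^a-1)/(q-1)$ lines of $A$ lies in its radical with probability $q^{-a}$. So the restriction is degenerate with probability at most $1/(q-1)\le1/2$.

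Diagonalizing a nondegenerate form writes the average as a product of $a$ one-dimensional Gauss averages $\mathbb E_y\psi(\lambda y^2)$ with $\lambda\ne0$. Each has modulus $q^{-1/2}$ and changes sign when $\lambda$ is multiplied by a nonsquare [LN97, Chapter 5]. Complex conjugation replaces $\lambda$ by $-\lambda$, so each factor is purely imaginary. Since $a$ is even, the product is real. ∎

**Fact 3.5.** Let $\mathcal O=\{R\in K^{2\times2}:R^\top R=I\}$.

1. Matrices $Z,Z'\in K^{2\times\ell}$ satisfy $Z^\top Z=Z'^\top Z'$ if and only if $Z'=RZ$ for some $R\in\mathcal O$.
2. If $G,G'\in K^{2\times 2}$ satisfy $G^\top G=tI$ and $G'^\top G'=t'I$ with $t\ne t'$, then $G-G'$ is invertible.
3. If $R\in\mathcal O$ and $R-I$ has rank one, then $R$ acts as $-1$ on the line $\Lambda_R=\operatorname{Im}(R-I)$ and as $+1$ on the complementary line $\Lambda_R^\perp$. In particular, $\Lambda_R$ determines $R$. We call such an $R$ a *reflection*.

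*Proof.* (1) If the Gram matrices agree, anisotropy gives $\ker Z=\ker Z'$. Thus $Zy\mapsto Z'y$ is a well-defined isometry between subspaces of $K^2$, and it extends to $K^2$ by Witt's theorem. The converse is immediate.

(2) If $Gy=G'y$, then $(t-t')y^\top y=0$, so $y=0$.

(3) The fixed space of $R$ is $\Lambda_R^\perp$, which is complementary to $\Lambda_R$ by anisotropy. On $\Lambda_R$, the map $R$ is a scalar that has square $1$ and is not $1$. ∎

## 4 A Superpolynomial Lower Bound on the List Size

In this section we prove the following statement. With Lemma 3.2, it gives Theorem 1.4.

**Theorem 4.1.** Let $C\ge24$, $0<\alpha\le1/6$ and $d\ge(C/\alpha)^5$. There is an $(\alpha,\frac1{32}\sqrt{C/\alpha})$-hard family on $\mathbb R^d$ of size at least $d^{\log d/(21\log(C/\alpha))}$ whose members all have $C$-bounded variance.

**Parameters.** Fix an integer $m\ge1$, a nonzero $\mathbb F_3$-subspace $V\subseteq K$, and an even integer $a\ge2$. Set $k=m(|V|-1)/2$, and assume $q\ge2k+1$.

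Let $X=K^{2a}$. We view an element of $X^2$ as a matrix with two rows, so that $2\times2$ matrices act on it from the left. For $Z,Z'\in X^2$ we write
$$B[Z]=B[Z_1]+B[Z_2]=\operatorname{tr}(BZ^\top Z),\qquad \langle Z,Z'\rangle=\langle Z_1,Z_1'\rangle+\langle Z_2,Z_2'\rangle .$$

**Lemma 4.2 (Scaled rotations).** There are matrices $G_1,\dots,G_k\in K^{2\times2}$ and a partition of $[k]$ into $m$ classes such that:

1. $G_j^\top G_j=G_jG_j^\top=t_jI$ with $t_j\in V\setminus\{0\}$, and the $t_j$ are distinct within each class;
2. any two of the $2k$ rows of these matrices are linearly independent.

*Proof.* Since $k\le(q-1)/2$, we can choose distinct nonzero squares $s_1,\dots,s_k\in K$. Split $[k]$ into $m$ classes of size $(|V|-1)/2$. Within each class, assign distinct pairs $\{t,-t\}\subseteq V\setminus\{0\}$ to the indices.

We have $1+s_j^2\ne0$, and exactly one of $\pm t/(1+s_j^2)$ is a square. So there are $t_j$ in the pair assigned to $j$ and $\lambda_j\ne0$ with $\lambda_j^2(1+s_j^2)=t_j$. Set
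$$G_j=\lambda_j\begin{pmatrix}1&-s_j\\ s_j&1\end{pmatrix}.$$
This gives (1). Up to a nonzero factor, the determinant of two different rows is either $s_i-s_j$ with $i\ne j$, or $1+s_is_j$. The latter is nonzero because $s_is_j$ is a square. This gives (2). ∎

> **Construction 4.3.** Draw the following independently and uniformly: a symmetric matrix $B\in K^{2a\times2a}$, a pair $U\in X^2$, a scalar $c\in K$, and complex cube roots of unity $g_1,\dots,g_k$.
>
> Let $u_j,u_j'$ be the rows of $G_jU$. Output $x=(x_1,\dots,x_k)\in(\mathbb C^X)^k$, where
> $$x_j(z)=g_j\Big(\psi\big(B[z]+\langle u_j,z\rangle\big)-\psi\big(t_jc-B[z]-\langle u_j',z\rangle\big)\Big).$$
> Let $\mu$ be the law of $(\operatorname{Re}x,\operatorname{Im}x)\in\mathbb R^{2k|X|}$.

### 4.1 Analysis of Construction 4.3

For an $a$-dimensional subspace $A\subset X$, let $v_A=\mathbf 1_A/\sqrt{|A|}\in\mathbb R^X$ and
$$\Pi_A=I_{2k}\otimes(I-v_Av_A^\top).$$
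The analysis consists of two lemmas.

**Lemma 4.4 (Many isotropic components).** For every $a$-dimensional $A\subset X$, there is a mean-zero distribution $\mathcal D_A$ with covariance $\Pi_A$ such that $\mu\ge\frac1{2|V|}\mathcal D_A$.

**Lemma 4.5 (Bounded variance).** The distribution $\mathcal D_A$ constructed in Lemma 4.4 has $24m$-bounded variance.

We first deduce the theorem from them.

*Proof of Theorem 4.1.* Take $m=\lfloor C/24\rfloor\ge C/48$. Let $|V|\ge3$ be the largest power of $3$ that is at most $1/(2\alpha)$. Then $|V|-1\ge\frac23|V|>1/(9\alpha)$, so
$$k>\frac{C}{864\,\alpha},\qquad |V|\le2k+1\le m|V|\le\frac{C}{48\,\alpha}.$$
Let $q$ be the least odd power of $3$ with $q\ge2k+1$. Then $q\le9(2k+1)\le C/\alpha$, and $K$ has an $\mathbb F_3$-subspace $V$ of the chosen size.

Put $\ell=\log_qd\ge5$, and let $a\ge2$ be the largest even integer with $2a+1\le\ell$. Then $2k|X|\le q^{2a+1}\le d$, so we can embed the construction in $\mathbb R^d$ by appending zero coordinates. By Lemmas 4.4 and 4.5, each $\mathcal D_A$ has $C$-bounded variance and satisfies $\mu\ge\alpha\mathcal D_A$.

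For $A\ne A'$ we have $\langle v_A,v_{A'}\rangle=|A\cap A'|/|A|\le1/3$. Therefore
$$\|\Pi_A-\Pi_{A'}\|_F^2=4k\big(1-\langle v_A,v_{A'}\rangle^2\big)\ge\frac{32k}9>\frac{C}{243\,\alpha}>\Big(\frac2{32}\Big)^2\frac C\alpha .$$

It remains to count. Graphs of linear maps $K^a\to K^a$ give $q^{a^2}$ distinct subspaces $A$. Maximality of $a$ gives $\ell<2a+5\le4.5a$. Hence
$$q^{a^2}\ge q^{\ell^2/21}=d^{\ell/21}\ge d^{\frac{\log d}{21\log(C/\alpha)}}.\qquad∎$$

### 4.2 Proof of Lemma 4.4

Fix $A$. Write $v=v_A$, and let $A^\perp\subset X$ be the annihilator of $A$.

Suppose $B$ is nondegenerate on $A$. Then the map
$$A\times A^\perp\to X,\qquad(p,w)\mapsto w-2Bp\tag{4.1}$$
is injective, and hence bijective. So $U=W-2PB$ for a unique $P\in A^2$ and $W\in(A^\perp)^2$. Define the event
$$\mathcal E_A:\qquad B\text{ is nondegenerate on }A,\ \text{ and }\ \psi\big(t(c+B[P])\big)=1\text{ for all }t\in V.$$
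Given such a $B$ and any $U$, the condition on $c$ has probability exactly $1/|V|$, because the trace form is nondegenerate. By Fact 3.4, $\Pr[\mathcal E_A]\ge1/(2|V|)$.

Let $\mathcal D_A$ be the law of the output conditioned on $\mathcal E_A$. Then $\mu\ge\mathcal D_A/(2|V|)$. Under this conditioning:

- $B$ is uniform among symmetric matrices that are nondegenerate on $A$;
- $(P,W)$ is uniform on $A^2\times(A^\perp)^2$ and independent of $B$.

**A simpler description of $\mathcal D_A$.** Let $p_j,p_j'$ be the rows of $G_jP$, and let $w_j,w_j'$ be the rows of $G_jW$. Define
$$f_j(z)=\psi\big(B[z-p_j]+\langle w_j,z\rangle\big),\qquad f_j'(z)=\psi\big(-B[z-p_j']-\langle w_j',z\rangle\big).$$
We have $u_j=w_j-2Bp_j$ and $u_j'=w_j'-2Bp_j'$. Completing the square gives
$$x_j=g_j\Big(\psi(-B[p_j])\,f_j-\psi(t_jc+B[p_j'])\,f_j'\Big).$$
By Lemma 4.2(1), $B[p_j]+B[p_j']=B[G_jP]=t_jB[P]$. So on $\mathcal E_A$ the two scalar coefficients are equal, for every $j$.

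Their common value is a cube root of unity, which we absorb into $g_j$. Thus under $\mathcal D_A$,
$$x_j=g_jy_j,\qquad y_j=f_j-f_j',\tag{4.2}$$
where the $g_j$ are i.i.d. uniform cube roots of unity, independent of $(B,P,W)$.

**Lemma 4.6.** Conditioned on $B$, the $2k$ vectors $f_1,f_1',\dots,f_k,f_k'$ are pairwise independent. Each of them, denoted $f$, satisfies
$$\mathbb E[ff^*\mid B]=I,\qquad\mathbb E[f\mid B]=\epsilon(B)\,v,$$
with the same sign $\epsilon(B)\in\{\pm1\}$.

*Proof.* By Lemma 4.2(2), the pairs $(p,w)$ defining any two of the vectors are independent and uniform on $A\times A^\perp$.

By (4.1), $f_j(z)=\psi(B[p_j])\,\psi(B[z]+\langle u_j,z\rangle)$ with $u_j$ uniform on $X$. This gives $\mathbb E[f_jf_j^*\mid B]=I$.

If $z\notin A$, averaging over $w_j$ gives $\mathbb E[f_j(z)\mid B]=0$. If $z\in A$, then $\langle w_j,z\rangle=0$ and $z-p_j$ is uniform on $A$. By Fact 3.4, the mean is then $\epsilon(B)|A|^{-1/2}$.

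Finally, given $B$, the vector $f_j'$ has the law of $\overline{f_j}$, and both moments just computed are real. ∎

Lemma 4.6 gives $\mathbb E\,y_jy_j^*=2(I-vv^\top)$. Since $\mathbb E g_j=\mathbb E g_j^2=0$, equation (4.2) gives
$$\mathbb E\,x=0,\qquad\mathbb E\,xx^\top=0,\qquad\mathbb E\,xx^*=2\,I_k\otimes(I-vv^\top).$$
So $(\operatorname{Re}x,\operatorname{Im}x)$ has mean zero and covariance $\Pi_A$. This proves Lemma 4.4. ∎

### 4.3 Proof of Lemma 4.5

We keep the notation above. Expectations are under $\mathcal D_A$ unless stated otherwise. The law of $B$ has density at most $2$ with respect to the uniform law on all symmetric matrices.

We begin with the terms that involve one or two of the vectors.

**Lemma 4.7.** Let $f$ and $\tilde f$ be two different members of the list $f_1,f_1',\dots,f_k,f_k'$. For every $T\in\mathbb C^{X\times X}$,
$$\|f^*T\tilde f\|_2=\|f^\top T\tilde f\|_2=\|T\|_F,\qquad\|f^*Tf-\operatorname{tr}T\|_2\le\sqrt2\,\|T\|_F,\qquad\|f^\top Tf\|_2\le2\|T\|_F.$$

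*Proof.* The equalities follow from conditional independence and $\mathbb E[ff^*\mid B]=I$.

For the inequalities, we may conjugate and drop a unit scalar, and so take $f(z)=\psi(B[z]+\langle u,z\rangle)$. We may also take $(B,u)$ fully uniform, at the cost of a factor $2$ in second moments. For $z,z'\in X$, write $\sigma=z+z'$ and $\delta=z'-z$.

The product $\overline{f(z)}f(z')$ is the character of $(u,B)$ indexed by $\big(\delta,\frac12(\sigma\delta^\top+\delta\sigma^\top)\big)$. When $\delta\ne0$, this index determines $\sigma$, and hence $(z,z')$. So the off-diagonal products are orthonormal. The diagonal products equal $1$. This proves the first inequality.

The product $f(z)f(z')$ is the character indexed by $\big(\sigma,\frac12(\sigma\sigma^\top+\delta\delta^\top)\big)$. This index determines $\delta$ up to sign, so each character arises from at most two ordered pairs. The second moment of $f^\top Tf$ under the uniform law is therefore at most $2\|T\|_F^2$. ∎

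The main step concerns the term that pairs the two halves of each block. Pairwise independence does not control it, because $B$ and the parameters of one block determine those of all the others.

**Lemma 4.8 (Cross terms).** Let $H_1,\dots,H_k\in\mathbb C^{X\times X}$ satisfy $v^\top H_jv=0$. Then
$$\mathbb E\Big|\sum_{j=1}^kf_j^*H_jf_j'\Big|^2\le4m\sum_{j=1}^k\|H_j\|_F^2.$$

*Proof.* By Cauchy–Schwarz over the $m$ classes of Lemma 4.2, it suffices to fix one class $J$ and prove
$$\mathbb E|\Gamma|^2\le4\sum_{j\in J}\|H_j\|_F^2,\qquad\text{where }\Gamma=\sum_{j\in J}f_j^*H_jf_j'.$$
View $H_j$ as a function on $X^2$. The hypothesis says that its sum over $A^2$ is zero.

In the $j$-th term, substitute $(z,z')=Z+G_jP$. Since $\langle G_jW,G_jP\rangle=0$, we get
$$\Gamma=\sum_{Z\in X^2}F(Z)\,\psi(-B[Z]),\qquad F(Z)=\sum_{j\in J}H_j(Z+G_jP)\,\psi\big(-\langle W,G_j^\top Z\rangle\big).$$
The function $F$ depends only on $(P,W)$, which is independent of $B$.

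**Averaging over $B$.** By Fact 3.5(1), two values of $Z$ give the same character of $B$ exactly when they lie in the same $\mathcal O$-orbit $\omega$. Passing to uniform $B$ and applying Parseval's identity,
$$\mathbb E_B|\Gamma|^2\le2\sum_\omega\Big|\sum_{Z\in\omega}F(Z)\Big|^2\le2\sum_\omega\frac{|\mathcal O|}{|\omega|}\Big|\sum_{Z\in\omega}F(Z)\Big|^2=2\sum_{R\in\mathcal O}\sum_{Z\in X^2}F(Z)\overline{F(RZ)}.$$

**Averaging over $W$.** The mean of $\psi(\langle W,Y\rangle)$ is $1$ for $Y\in A^2$ and $0$ otherwise. Expanding $F$ therefore gives
$$\mathbb E|\Gamma|^2\le2\sum_{i,j\in J}\sum_{R\in\mathcal O}\Phi(i,j,R),\tag{4.3}$$
where
$$\Phi(i,j,R)=\sum_{Z:\ (G_j^\top R-G_i^\top)Z\in A^2}\mathbb E_P\ H_i(Z+G_iP)\,\overline{H_j(RZ+G_jP)}.$$
We evaluate $\Phi$ in three cases.

*Case 1: $i\ne j$, or $i=j$ and $R-I$ is invertible.* Here both $G_j^\top R-G_i^\top$ and $G_j-RG_i$ are invertible. For $i\ne j$ this follows from $t_i\ne t_j$ and Fact 3.5(2). For $i=j$ the two matrices are $G_j^\top(R-I)$ and $(I-R)G_j$.

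Invertibility of the first means that $Z$ ranges over $A^2$. Invertibility of the second means that
$$(Z,P)\mapsto(Z+G_iP,\ RZ+G_jP)$$
is a bijection of $A^2\times A^2$. Hence
$$\Phi(i,j,R)=\frac1{|A|^2}\Big(\sum_{A^2}H_i\Big)\overline{\Big(\sum_{A^2}H_j\Big)}=0.$$

*Case 2: $i=j$ and $R=I$.* Now $Z$ ranges over all of $X^2$, and $\Phi(j,j,I)=\|H_j\|_F^2$.

*Case 3: $i=j$ and $R$ is a reflection.* Define the subspaces
$$E_R=\{Z\in X^2:(R-I)Z\in A^2\},\qquad N_R=(R-I)A^2.$$
We have $N_R\subseteq A^2\subseteq E_R$. By Fact 3.5(3), $N_R$ consists of the elements of $A^2$ whose columns lie in $\Lambda_R$. In particular, $(R-I)E_R\subseteq N_R$.

Since $G_jP$ is uniform on $A^2$, we may replace it by $P$. Substitute $Y=Z+P\in E_R$. Then
$$RZ+P=Y+(R-I)(Y-P),$$
and for fixed $Y$ the last summand is uniform on $N_R$. It follows that
$$\Phi(j,j,R)=\langle H_j,\pi_RH_j\rangle=\|\pi_RH_j\|_F^2,$$
where $\pi_R$ is the orthogonal projection
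$$(\pi_RH)(Y)=\mathbf 1_{E_R}(Y)\ \mathbb E_{Y'\in N_R}H(Y+Y').$$

Let $R\ne R'$ be reflections. The kernels of $R-I$ and $R'-I$ in $K^2$ are distinct lines, so $E_R\cap E_{R'}=A^2$. Their images are also distinct lines, so $A^2=N_R\oplus N_{R'}$.

On $A^2$, the function $\pi_RH_j$ depends only on the $N_{R'}$ component, and $\pi_{R'}H_j$ depends only on the $N_R$ component. Both have mean zero on $A^2$. So the two functions are orthogonal, and Bessel's inequality gives
$$\sum_{R\text{ a reflection}}\Phi(j,j,R)\le\|H_j\|_F^2.$$

Substituting the three cases into (4.3) gives $\mathbb E|\Gamma|^2\le4\sum_{j\in J}\|H_j\|_F^2$. ∎

*Proof of Lemma 4.5.* We may assume that $Q$ is symmetric. Decompose it into the parts that commute and anticommute with multiplication by $\mathrm i$. The corresponding quadratic form in $(\operatorname{Re}x,\operatorname{Im}x)$ becomes
$$x^*Hx+\operatorname{Re}(x^\top Sx),$$
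with $H$ Hermitian, $S$ complex symmetric, and $\|Q\|_F^2=2\|H\|_F^2+2\|S\|_F^2$.

Split $H$ and $S$ into blocks indexed by $[k]\times[k]$. By (4.2), the form equals $\Delta+\Xi+\operatorname{Re}\Theta$, where
$$\Delta=\sum_jy_j^*H_{jj}y_j,\qquad\Xi=\sum_{i\ne j}\bar g_ig_j\,y_i^*H_{ij}y_j,\qquad\Theta=\sum_{i,j}g_ig_j\,y_i^\top S_{ij}y_j.$$
The monomials $1$, $\bar g_ig_j$ for $i\ne j$, and $g_ig_j$ and $\bar g_i\bar g_j$ for $i\le j$ are distinct characters of $(\mathbb Z/3)^k$. So the variance of the form is
$$\operatorname{Var}\Delta+\mathbb E|\Xi|^2+\tfrac12\mathbb E|\Theta|^2.$$

For $i\ne j$, Lemma 4.7 bounds both $\|y_i^*Ty_j\|_2$ and $\|y_i^\top Ty_j\|_2$ by $4\|T\|_F$. It also gives $\|y_j^\top Ty_j\|_2\le6\|T\|_F$. Using orthogonality of the monomials again,
$$\mathbb E|\Xi|^2\le16\sum_{i\ne j}\|H_{ij}\|_F^2,\qquad\mathbb E|\Theta|^2\le36\sum_j\|S_{jj}\|_F^2+64\sum_{i<j}\|S_{ij}\|_F^2\le36\|S\|_F^2.$$

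It remains to bound $\operatorname{Var}\Delta$. The identity $\mathbb E\,y_jy_j^*=2(I-vv^\top)$ shows that $y_j\perp v$ almost surely. So we may replace $H_{jj}$ by
$$H_j=(I-vv^\top)H_{jj}(I-vv^\top),$$
which satisfies $v^\top H_jv=0$ and $\|H_j\|_F\le\|H_{jj}\|_F$. Then
$$\Delta-2\sum_j\operatorname{tr}H_j=\sum_j\big(f_j^*H_jf_j-\operatorname{tr}H_j\big)+\sum_j\big(f_j'^*H_jf_j'-\operatorname{tr}H_j\big)-2\operatorname{Re}\sum_jf_j^*H_jf_j'.$$
In each of the first two sums on the right, the terms are pairwise independent and centered given $B$, by Lemma 4.6. Lemmas 4.7 and 4.8 therefore give
$$\operatorname{Var}\Delta\le\big(2\sqrt2+4\sqrt m\big)^2\sum_j\|H_{jj}\|_F^2\le48m\sum_j\|H_{jj}\|_F^2.$$
The total variance is at most $48m(\|H\|_F^2+\|S\|_F^2)=24m\|Q\|_F^2$. ∎

## 5 Lower Bounds for Certifiably Hypercontractive Inliers

In this section we prove Theorem 1.7. For polynomials in $Q$, write $F\preceq G$ if $G-F$ is a sum of squares. We use three standard rules:

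- the relation is preserved by expectations and by linear substitutions;
- $0\preceq F\preceq G$ implies $F^t\preceq G^t$;
- nonnegative quadratic forms and nonnegative binary forms are sums of squares.

We also use certifiable hypercontractivity of the Gaussian.

**Fact 5.1 ([KOTZ14]; see [BK21, Section 6.2]).** There is an absolute constant $C_1$ such that for $g\sim N(0,I)$, symmetric $Q$, and every $t\ge1$,
$$\mathbb E(g^\top Qg-\operatorname{tr}Q)^{2t}\preceq(C_1t)^{2t}\|Q\|_F^{2t}.$$

> **Construction 5.2.** Fix $p\le1/2$ and integers $k,b\ge1$. For $i\in[b]$, independently let $\theta_i=0$ with probability $p$ and $\theta_i=(1-p)^{-1/2}$ otherwise. Draw independent $g_1,\dots,g_b\sim N(0,I_k)$. Let $\mu_{p,k,b}$ be the law of $x=(\theta_1g_1,\dots,\theta_bg_b)$.

This distribution has mean zero and identity covariance.

### 5.1 Analysis of Construction 5.2

**Lemma 5.3 (Moments of erased blocks).** The distribution $\mu_{p,k,b}$ has $(4+2pk)$-bounded variance. It is certifiably $(C_0,2t)$-hypercontractive, for an absolute constant $C_0$, in each of these cases:

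- (i) $pk^j\le(e^4j^2)^j$ for all $1\le j\le t$;
- (ii) $p=1/2$.

*Proof of Theorem 1.7.* For $S\subset[b]$ of size $s<b$, let $\mathcal D_S$ be $\mu_{p,k,b}$ conditioned on $\theta_i=0$ for all $i\in S$. This is a copy of $\mu_{p,k,b-s}$ with zero coordinates appended, so it inherits the conclusions of Lemma 5.3.

We have $\mu_{p,k,b}\ge p^s\mathcal D_S$. The covariances are coordinate projectors of equal rank, at pairwise distance at least $\sqrt{2k}$. So the $\binom bs$ distributions $\mathcal D_S$ form an $(\alpha,\varepsilon)$-hard family whenever $\alpha\le p^s$ and $\varepsilon<\sqrt{k/2}$. We append zeros to reach dimension $d$ and apply Lemma 3.2, with the following parameters.

*Part 1.* Take $p=\alpha^{1/s}$, $k=\lfloor h^2p^{-1/h}\rfloor$ and $b=\lfloor d/k\rfloor$. By hypothesis $h\le\frac12\ln(1/p)$, so $p\le e^{-2}$. Also $\sqrt{k/2}>\frac h2p^{-1/(2h)}$.

The function $j\mapsto j^2p^{-1/j}$ is nonincreasing for $0<j\le\frac12\ln(1/p)$. So for $j\le h$ we have $k\le j^2p^{-1/j}$, that is, $pk^j\le j^{2j}$. This verifies case (i) for every $t\le h$. At $j=1$ it gives $pk\le1$, and hence $6$-bounded variance.

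If $h=\lfloor\frac12\ln(1/p)\rfloor$, then $h\ge\frac14\ln(1/p)$, so $k\le e^4h^2$. The inequality in (i) then holds for all $j>h$ as well.

*Part 2.* Take $p=1/2$, $s=1$, $b=M$ and $k=\lfloor d/M\rfloor$. Case (ii) applies for every $t$, and $\sqrt{k/2}>\frac12\sqrt{d/M}$. ∎

### 5.2 Proof of Lemma 5.3

We may assume that $Q$ is symmetric. Let $Q_{ii}$ be its diagonal blocks, and put
$$\tau_i=\operatorname{tr}Q_{ii},\qquad\xi_i=\theta_i^2-1,\qquad D=\operatorname{diag}(\theta_1I_k,\dots,\theta_bI_k).$$
The $\xi_i$ are centered, satisfy $|\xi_i|\le1$, and have variance $\sigma^2=p/(1-p)\le2p\le1$.

With $g=(g_1,\dots,g_b)$, we have $x^\top Qx-\operatorname{tr}Q=Y_1+Y_2$, where
$$Y_1=\sum_i\xi_i\tau_i,\qquad Y_2=g^\top DQDg-\operatorname{tr}(DQD).$$
Given $D$, the variable $Y_2$ has mean zero and variance $2\|DQD\|_F^2$. Hence
$$\mathcal V(Q):=\operatorname{Var}(x^\top Qx)=\sigma^2\sum_i\tau_i^2+2\|Q\|_F^2+2\sigma^2\sum_i\|Q_{ii}\|_F^2.\tag{5.1}$$
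Since $\sum_i\tau_i^2\preceq k\|Q\|_F^2$, this proves the variance bound. It also shows that $\|Q\|_F^2\preceq\mathcal V(Q)$.

We have $(Y_1+Y_2)^{2t}\preceq4^t(Y_1^{2t}+Y_2^{2t})$, so it suffices to treat the two terms separately.

**The term $Y_2$.** For every $D$ we have $\|DQD\|_F^2\preceq4\|Q\|_F^2$. Fact 5.1 then gives
$$\mathbb E\,Y_2^{2t}\preceq(2C_1t)^{2t}\,\mathcal V(Q)^t.$$

**The term $Y_1$.** Let $\xi'$ be an independent copy of $\xi$, and put $\eta_i=\xi_i-\xi_i'$. By convexity, the binary form
$$(y-y')^{2t}-y^{2t}+2t\,y^{2t-1}y'$$
is nonnegative. Substituting $y=Y_1$ and $y'=\sum_i\xi_i'\tau_i$, and taking expectations, gives
$$\mathbb E\,Y_1^{2t}\preceq\mathbb E\Big(\sum_i\eta_i\tau_i\Big)^{2t}=(2t)!\sum_{j_1+\dots+j_b=t}\ \prod_i\frac{\mathbb E\,\eta_i^{2j_i}}{(2j_i)!}\,\tau_i^{2j_i}.$$
Only even powers appear because the $\eta_i$ are symmetric, so every monomial on the right is a square. Suppose that $\mathbb E\,\eta_i^{2j}\le(2j)!\,\kappa^j$ for $1\le j\le t$. Comparing coefficients then gives
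$$\mathbb E\,Y_1^{2t}\preceq(2t)^{2t}\Big(\kappa\sum_i\tau_i^2\Big)^t.\tag{5.2}$$

Now $|\eta_i|\le2$ and $\Pr[\eta_i\ne0]\le2p$, so $\mathbb E\,\eta_i^{2j}\le2p\cdot4^j$.

- In case (i), the bound $j^{2j}\le2^j(2j)!$ lets us take $\kappa=16e^4/k$. Then $\kappa\sum_i\tau_i^2\preceq16e^4\|Q\|_F^2\preceq16e^4\,\mathcal V(Q)$.
- In case (ii), we take $\kappa=4$. Here $\sigma^2=1$, so (5.1) gives $\kappa\sum_i\tau_i^2\preceq4\,\mathcal V(Q)$.

In both cases, (5.2) gives $\mathbb E\,Y_1^{2t}\preceq(8e^2t)^{2t}\,\mathcal V(Q)^t$. The lemma follows with $C_0=4C_1+16e^2$. ∎

## References

- **[BBV08]** M.-F. Balcan, A. Blum, S. Vempala. A discriminative framework for clustering via similarity functions. STOC 2008.
- **[BK21]** A. Bakshi, P. K. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. SODA 2021. arXiv:2002.05139.
- **[CSV17]** M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017. arXiv:1611.02315.
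- **[DKKLT21]** I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian. List-decodable mean estimation in nearly-PCA time. NeurIPS 2021. arXiv:2011.09973.
- **[DKLPP23]** I. Diakonikolas, D. Kane, J. Lee, A. Pensia, T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. arXiv:2305.00966.
- **[DKPPS21]** I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, A. Stewart. Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.
- **[DKRS23]** I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS 2023. arXiv:2403.04744.
- **[DKS18]** I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018. arXiv:1711.07211.
- **[GKK15]** D. Gross, F. Krahmer, R. Kueng. A partial derandomization of PhaseLift using spherical designs. J. Fourier Anal. Appl., 2015. arXiv:1310.2267.
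- **[HM13]** M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.
- **[IK22]** M. Ivkov, P. K. Kothari. List-decodable covariance estimation. STOC 2022. arXiv:2206.10942.
- **[JS68]** K. Jogdeo, S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. Ann. Math. Statist. 39, 1968.
- **[JV26]** H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- **[KG15]** R. Kueng, D. Gross. Qubit stabilizer states are complex projective 3-designs. arXiv:1510.02767.
- **[KKK19]** S. Karmalkar, A. Klivans, P. K. Kothari. List-decodable linear regression. NeurIPS 2019. arXiv:1905.05679.
- **[KOTZ14]** M. Kauers, R. O'Donnell, L.-Y. Tan, Y. Zhou. Hypercontractive inequalities via SOS, and the Frankl–Rödl graph. SODA 2014.
- **[KR05]** A. Klappenecker, M. Rötteler. Mutually unbiased bases are complex projective 2-designs. ISIT 2005.
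- **[LN97]** R. Lidl, H. Niederreiter. *Finite Fields*, 2nd edition. Cambridge University Press, 1997.
- **[RY20]** P. Raghavendra, M. Yau. List decodable subspace recovery. COLT 2020. arXiv:2002.03004.
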